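# Clustering Around Kernels in Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Aichholzer studied three agglomerative methods that represent a cluster by one of its own objects, its kernel, and determined which of them are monotonous. We ask by what factor the dissimilarity can change between a cluster and its ancestors. For the sum of distances to the kernel (medoid linkage), every merge multiplies it by at least 5/4. For the mean distance, which admits inversions, it never drops to one half. Both constants hold in every metric space and are best possible already in hypercubes.

The first constant leads to fast exact algorithms where only cubic bounds were known. The medoid linkage tree of $n$ binary strings of length $d$ can be computed in $O(dn^2)$ time and $O(dn)$ space. In an arbitrary metric space it can be computed in optimal $O(n^2)$ time, or in $O(n^2\log(n\Delta))$ time and linear space, where $\Delta$ is the spread. For the other two kernel methods, one of which is minimax linkage, we obtain $O(n^2\log n)$ time with quadratic space.

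## 1 Introduction and Notation

Let $P$ be a set of $n\ge2$ distinct objects in a metric space. Our main example is $P\subseteq V^d=\{0,1\}^d$ with the Hamming distance. The *spread* $\Delta$ is the ratio of the largest to the smallest distance between different objects, so $\Delta\le d$ in the hypercube. For an object $p$ and a set $C\subseteq P$ we write
$$s(p,C)=\sum_{x\in C}\operatorname{dist}(p,x).$$

Section 2.5 of [1] considers three dissimilarities of a cluster $C$, the *radius*, the *sum of distances* and the *mean radius*:
$$r(C)=\min_{p\in C}\max_{x\in C}\operatorname{dist}(p,x),\qquad \sigma(C)=\min_{p\in C}s(p,C),\qquad \mu(C)=\frac{\sigma(C)}{|C|-1}.$$
All three are zero for a single object. An object attaining the minimum is a *kernel* of $C$, and $q_C$ denotes a kernel with respect to $\sigma$.

For $\delta\in\{r,\sigma,\mu\}$, a *$\delta$-tree* of $P$ is built from the single objects by repeatedly merging two clusters $A,B$ for which $\delta(A\cup B)$ is smallest. Ties may be resolved arbitrarily. The method for $r$ later became known as minimax linkage [3, 6], and the one for $\sigma$ as minimum sum medoid linkage [14].

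It is shown in [1] that $r$-trees and $\sigma$-trees are monotonous, that is, the dissimilarity never decreases towards the root. For $\mu$, a five point example exhibits a decrease by the factor $55/56$. We ask the quantitative question: *what is the smallest possible ratio between the dissimilarity of a proper ancestor and that of the cluster itself?* For $r$ it is 1, as three equidistant objects show. In Section 2 we prove that the infimum is $5/4$ for $\sigma$ and $1/2$ for $\mu$.

So $\sigma$ grows geometrically along every path, and $\sigma$-trees in the hypercube always have logarithmic height. Section 3 derives three algorithms from this growth. Section 4 treats $r$ and $\mu$ by a different and simpler approach. Table 1 compares the results with the best worst case bounds known to us.

| criterion | objects | earlier time | new time | space used |
|---|---|---|---|---|
| $\sigma$ | $V^d$ | $O(dn^3)$ [1] | $O(dn^2)$ | $O(dn)$ |
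| $\sigma$ | any metric | $O(n^3)$ [1, 14] | $O(n^2)$ | $O(n^2)$ |
| $\sigma$ | any metric | $O(n^3)$ [1] | $O(n^2\log(n\Delta))$ | $O(n)$ |
| $r$ | any distances | $O(n^3)$ [6] | $O(n^2\log n)$ | $O(n^2)$ |
| $\mu$ | any distances | $O(n^3)$, brute force | $O(n^2\log n)$ | $O(n^2)$ |

Table 1: Exact computation of the three kernel methods.

Space is counted in stored numbers, and arithmetic operations take constant time. A distance computation takes $O(d)$ time in the hypercube and constant time otherwise.

## 2 Growth of the Dissimilarity

### 2.1 Merge Pairs

Our algorithms do not perform the merges in the order of their values, so we first recall when this is allowed. Let $D(A,B)$ be a symmetric function giving the value of merging two disjoint clusters, for example $D(A,B)=\sigma(A\cup B)$. As in [1], a *best merge cluster* of $A$ is a present cluster $B\ne A$ minimizing $D(A,B)$. Two clusters form a *merge pair* if each is a best merge cluster of the other.

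We call $D$ *reducible* if
$$D(A\cup B,C)\ge\min\{D(A,C),D(B,C)\}$$
for all pairwise disjoint clusters $A,B,C$. By induction we then have
$$D(X,Y_1\cup\dots\cup Y_k)\ge\min_i D(X,Y_i).\tag{1}$$
This notion goes back to Bruynooghe [8]. For $r$ the next lemma is due to Bien and Tibshirani [6].

**Lemma 1** *The criteria $r$ and $\sigma$ are reducible.*

**Proof.** Let $p$ be a kernel of $A\cup B\cup C$. By symmetry assume $p\notin B$. Then $p\in A\cup C$, and omitting $B$ increases neither the largest distance to $p$ nor the sum of distances to $p$. □

The following fact is classical [12, 13]. We include a proof that allows ties, since these are frequent in the hypercube.

**Lemma 2** *Let $D$ be reducible. A tree built by repeatedly merging merge pairs can also be built by always merging a pair of globally smallest value.*

**Proof.** Suppose $A$ is created from a merge pair of value $v$. By reducibility $D(A,B)\ge v$ for every other cluster $B$ present at that time, and by (1) also for their unions. Hence the merge that consumes $A$ has value at least $v$. Sorting the merges stably by value therefore gives a valid construction order.

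In the sorted order, let $X$ and $Y$ be present just before a merge of value $v$. Both are consumed by merges of value at least $v$. Assume that in the original order $X$ is consumed no later than $Y$. At that moment $Y$ is a union of present clusters $Y_i$. Since $X$ is merged with a best merge cluster, $D(X,Y_i)\ge v$ for all $i$. By (1) we get $D(X,Y)\ge v$. □

Monotonicity alone, which is invoked for this purpose in [1], is not sufficient. For objects at positions $0,1,11,19$ on a line, $11$ and $19$ form a merge pair. However, the monotonous method $A_{mean}$-link of [1] joins $11$ to $\{0,1\}$, since the mean pairwise distance $22/3$ is less than $8$.

### 2.2 The Sum of Distances

We need the well known fact that restricting the center to the cluster costs less than a factor of two.

**Lemma 3** *For every set $C\subseteq P$ with $|C|\ge2$ and every $p\in P$,*
$$\sigma(C)\le 2\Big(1-\frac1{|C|}\Big)s(p,C).$$

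**Proof.** Let $z\in C$ be closest to $p$. Summing $\operatorname{dist}(z,x)\le\operatorname{dist}(z,p)+\operatorname{dist}(p,x)$ over $x\in C\setminus\{z\}$ gives
$$s(z,C)\le s(p,C)+(|C|-2)\operatorname{dist}(p,z).$$
Now use $\operatorname{dist}(p,z)\le s(p,C)/|C|$. □

The next lemma is the basis of all algorithms for $\sigma$.

**Lemma 4** *Let clusters be built by merging merge pairs with respect to $\sigma$, in any order. If two different clusters $A$ and $B$ are present at the same time, then*
$$\sigma(A\cup B)\ge\tfrac54\,\sigma(A)\qquad\text{and}\qquad s(q_A,B)\ge\tfrac14\,\sigma(A).$$

**Proof.** The second inequality follows from the first, because $\sigma(A\cup B)\le\sigma(A)+s(q_A,B)$. The first is trivial if $|A|=1$. So let $A$ be created from the merge pair $A',A''$, and put $t=\sigma(A)$.

At the time of this merge, $B$ is a union of present clusters. By (1) one of them, say $B'$, satisfies $\sigma(A\cup B)\ge\sigma(A\cup B')$. Since $A',A''$ is a merge pair, the union of any two of $A',A'',B'$ has dissimilarity at least $t$.

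Let $p$ be a kernel of $A\cup B'$. Rename the three sets $C_1,C_2,C_3$ so that $p\in C_1$, and put $s_i=s(p,C_i)$. The object $p$ belongs to both $C_1\cup C_2$ and $C_1\cup C_3$, and Lemma 3 applies to $C_2\cup C_3$. Thus
$$s_1+s_2\ge t,\qquad s_1+s_3\ge t,\qquad s_2+s_3\ge t/2 .$$
Adding these gives $\sigma(A\cup B')=s_1+s_2+s_3\ge 5t/4$. □

Similar growth, there of Fibonacci type, bounds the depth of Huffman trees [11]. Height bounds for centroid linkage and Ward's method are known in low-dimensional Euclidean space [5]. The following bound needs no assumption on the dimension.

**Theorem 1** *In a $\sigma$-tree, the dissimilarity of a cluster is at least $5/4$ times that of each child. The height of the tree is therefore at most $1+\log_{5/4}(n\Delta)$. The factor $5/4$ cannot be increased, even for subsets of hypercubes.*

**Proof.** A pair of globally smallest value is a merge pair, so the first claim follows from Lemma 4. For a cluster with at least two objects, $\sigma$ is at least the smallest distance in $P$ and at most $n$ times the largest. This gives the height bound.

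For tightness let $u$ be a power of two and $d=5u-2$. Let $P$ consist of the origin and the $d$ unit vectors. A set of $j$ unit vectors has $\sigma=2(j-1)$. Together with the origin it has $\sigma=j$.

We describe a valid run in phases $v=1,2,4,\dots,u$. At the start of phase $v$, the cluster of the origin contains $2v-2$ unit vectors, and the others form $5u/v-2$ groups of size $v$. Merging two such groups has value $4v-2$. Hence the cluster of the origin may absorb two groups, at values $3v-2$ and $4v-2$. Absorbing a third would have value $5v-2$.

If $v<u$, an even number of groups remains. They are merged in pairs at value $4v-2$, which produces the start of phase $2v$. If $v=u$, one group remains and is absorbed. The last two merges have the ratio $(5u-2)/(4u-2)$, which tends to $5/4$. □

The triangle inequality is essential. If the unit vectors in this example were given mutual distance $n$, the origin would absorb them one by one, and the tree would have height $n-1$.

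### 2.3 The Mean Radius

Inversions of $\mu$ can follow each other, so their combined effect could in principle be unbounded. We show that it is not.

**Theorem 2** *Let $A$ be a cluster of a $\mu$-tree with $|A|\ge2$. Every cluster $C$ built after $A$, and in particular every ancestor of $A$, satisfies $\mu(C)>\mu(A)/2$. The factor $1/2$ cannot be increased, even if $P$ is a subset of a hypercube and $C$ is the root.*

**Proof.** Put $t=\mu(A)$. Just before $A$ is built, the union of any two present clusters has mean radius at least $t$. Write $C$ as a union of such clusters $C_1,\dots,C_k$, where $k\ge2$ and $q_C\in C_1$. Put $s_i=s(q_C,C_i)$ and $n_i=|C_i|$. Number the clusters so that $C_2$ minimizes $s_i/n_i$ among $i\ge2$.

Since $q_C\in C_1\cup C_2$, we have $s_1+s_2\ge t(n_1+n_2-1)$. For $i\ge3$, Lemma 3 gives
$$t\le\mu(C_2\cup C_i)\le 2\,\frac{s_2+s_i}{n_2+n_i}\le 2\,\frac{s_i}{n_i}.$$
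Therefore
$$\sigma(C)\ge t(n_1+n_2-1)+\frac t2\sum_{i\ge3}n_i>\frac t2\,(|C|-1).$$

For tightness let $R,M,N$ be positive integers, and let $P$ be the vertex set of the following weighted tree.

- A vertex $q$ is joined to vertices $p$ and $p'$ by edges of length $R$.
- The vertex $q$ is joined to leaves $y_1,\dots,y_M$ by edges of length $2R$.
- The vertex $p$ is joined to leaves $x_1,\dots,x_N$ by edges of length $R+1$.

Using one coordinate for every unit of edge length embeds $P$ isometrically into a hypercube.

Only $q,p$ and $q,p'$ have distance $R$, and all other distances are larger. Hence the first two merges produce $A_0=\{q,p,p'\}$.

Suppose that $A_j$ consists of $A_0$ and $j<M$ of the leaves $y_i$, and that all other clusters are single objects. Any two of these objects are more than $2R$ apart. For any one of them, say $z$, no branch of the tree at $q$ contains more than half of $A_j\cup\{z\}$. So $q$ is a kernel of this set, and
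$$\mu(A_j\cup\{z\})=\frac{2R(j+1)+\operatorname{dist}(q,z)}{j+3}.$$
For $z=y_i$ this is less than $2R$, and it is less than for $z=x_i$. Thus another $y_i$ is absorbed.

Consequently every $\mu$-tree contains $A_M$, and $\mu(A_M)=2R(M+1)/(M+2)$. On the other hand $\mu(P)\le s(p,P)/(|P|-1)$, which tends to $R+1$ as $N\to\infty$. For large $R$ and $M$, and then large $N$, the ratio $\mu(P)/\mu(A_M)$ is arbitrarily close to $1/2$. □

## 3 Minimizing the Sum of Distances

Single linkage can be computed in quadratic time and linear space [15]. Eppstein [9] obtains $O(n^2)$ time whenever cluster distances can be updated in constant time. He also obtains $O(n^2\log^2n)$ time and linear space when clusters are compared through representatives of constant size. Neither result applies to $\sigma$, because the kernel of $A\cup B$ need not be a kernel of $A$ or of $B$. The algorithms of [1, Theorem 7] and [14] have cubic bounds.

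All three of our algorithms use the nearest neighbour chain [12, 13], shown in Figure 1. They differ in how they answer the *query* in step 2b.

> 1. Make every object a cluster. Start with an empty stack.
> 2. **WHILE** there is more than one cluster **DO**
>
>    (a) **IF** the stack is empty **THEN** push any cluster.
>
>    (b) Let $A$ be the top cluster. Find a best merge cluster $B$ of $A$.
>
>    (c) **IF** a cluster $A^-$ lies directly below $A$ and $D(A,A^-)=D(A,B)$ **THEN** pop $A$ and $A^-$ and merge them **ELSE** push $B$.

Figure 1: The nearest neighbour chain for a reducible criterion $D$.

Every cluster on the stack, except the lowest, is a best merge cluster of the one below it, and the values of these links decrease towards the top. By reducibility this remains true after a merge. A cluster pushed in step 2c has a smaller value with $A$ than every existing link, so it cannot be on the stack already.

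Hence only merge pairs are merged, and the tree is correct by Lemma 2. Every cluster is pushed at most once, so there are fewer than $3n$ queries.

In the next two subsections we use the notation
$$f(A,B)=\min_{p\in A}\big(s(p,A)+s(p,B)\big),\qquad\text{so that}\qquad\sigma(A\cup B)=\min\{f(A,B),f(B,A)\}.$$

### 3.1 The Hypercube

As in [1, Lemma 4], we store for every present cluster $C$ the number of zeros and ones at each bit position. We also store a kernel $q_C$. For every $p\in C$ we store $s(p,C)$ and the list of positions in which $p$ differs from $q_C$. The lists of $C$ have total length $\sigma(C)\le d|C|$. All this takes $O(dn)$ space, and it can be rebuilt for a new cluster $C$ in $O(d|C|)$ time.

**Lemma 5** *With these data, a query can be answered in $O(dn)$ time.*

**Proof.** To evaluate $f(A,B)$, first compute $s(q_A,B)$ from the counters of $B$ in $O(d)$ time. Flipping one bit of $q_A$ changes this sum by the difference of the two counters at that position. So $s(p,B)$ is obtained for all $p\in A$ by running through the lists of $A$. Since the objects are distinct, $|A|\le\sigma(A)+1$, and $f(A,B)$ costs $O(d+\sigma(A))$ time.

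Evaluating $f(A,B)$ and $f(B,A)$ for all present $B\ne A$ thus takes time proportional to
$$\sum_{B}\big(d+\sigma(B)+\sigma(A)\big).$$
The first two terms contribute at most $2dn$. By Lemma 4 the third contributes at most
$$4\sum_B s(q_A,B)\le4dn.\qquad\square$$

Since there are fewer than $3n$ queries and $n$ merges, we get the same bounds as [1] gives for single linkage.

**Theorem 3** *For $n$ objects from $V^d$, a $\sigma$-tree can be computed in $O(dn^2)$ time and $O(dn)$ space.*

The first merge of a $\sigma$-tree joins a closest pair. By the closest pair lower bound of [10], a running time of $d^{O(1)}n^{2-\varepsilon}$ would therefore refute the strong exponential time hypothesis.

### 3.2 Arbitrary Metrics in Optimal Time

We now keep a table of $s(p,B)$ for all objects $p$ and present clusters $B$, together with a kernel of every cluster. A merge updates these data in $O(n)$ time, and $f(A,B)$ can be evaluated in $O(|A|)$ time.

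The expensive case is a large cluster $A$ facing many small ones. We call $B$ *light* for $A$ if $|B|\le|A|/16$. For any objects $p,q$ the triangle inequality gives
$$|A|\operatorname{dist}(p,q)\le s(p,A)+s(q,A).$$
For light $B$ it follows that
$$s(q,B)\le s(p,B)+|B|\operatorname{dist}(p,q)\le s(p,B)+\frac{s(p,A)+s(q,A)}{16}.\tag{2}$$

Put $e(A,B)=\sigma(A)+s(q_A,B)$, which can be looked up in constant time. Apply (2) with $q=q_A$ and with the object $p$ attaining $f(A,B)$. Since $\sigma(A)\le s(p,A)$, we obtain
$$f(A,B)\le e(A,B)\le\tfrac98 f(A,B)\tag{3}$$
for every light $B$. The query in Figure 2 uses this estimate as a filter.

> 1. Evaluate $f(B,A)$ for all $B\neq A$.
> 2. Evaluate $f(A,B)$ for all $B\ne A$ that are not light, and $e(A,B)$ for all light $B$.
> 3. Let $u$ be the smallest value found so far.
> 4. **FOR** all light $B$ with $e(A,B)\le\frac98u$ **DO** *examine* $(A,B)$: look up $f(A,B)$ if it has been stored, and otherwise evaluate and store it.
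> 5. Return the cluster $B$ giving the smallest value of $f$.

Figure 2: Finding a best merge cluster of $A$.

Let $t=\min_B\sigma(A\cup B)$. By (3) we have $t\le u\le\frac98t$. If $t=f(A,B)$ for a light $B$, then $e(A,B)\le\frac98t\le\frac98u$, so this pair is examined. The answer is therefore correct.

Apart from the evaluations in step 4, a query takes $O(n)$ time, since each $B$ costs $O(|B|)$. A single execution of step 4 may take quadratic time. The next lemma bounds the cost of all executions together.

**Lemma 6** *For every object $x$ and every cluster $B$ of the tree, there are at most 14 clusters $A$ containing $x$ such that $(A,B)$ is ever examined.*

**Proof.** Let $A_0\subset A_1\subset\cdots$ be the clusters containing $x$, with kernels $q_0,q_1,\dots$. Let $i$ be the smallest index for which $(A_i,B)$ is examined, and let $t$ be the optimal value in that query. The later partner of $A_i$ is a union of clusters present during the query, so $t\le\sigma(A_{i+1})$ by (1). Hence
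$$s(q_i,B)\le e(A_i,B)\le\big(\tfrac98\big)^2t\le2\sigma(A_{i+1}).$$

Suppose $(A_j,B)$ is examined for some $j>i$. Then $A_j$ and $B$ are present together, and Lemma 4 gives $s(q_j,B)\ge\sigma(A_j)/4$. The cluster $B$ is light for $A_i$, and both $s(q_i,A_i)$ and $s(q_j,A_i)$ are at most $\sigma(A_j)$. So (2) yields
$$\tfrac14\sigma(A_j)\le s(q_j,B)\le s(q_i,B)+\tfrac18\sigma(A_j).$$
Thus $\sigma(A_j)\le16\,\sigma(A_{i+1})$. Since $(5/4)^{13}>16$, Theorem 1 implies $j\le i+13$. □

Every examined pair $(A,B)$ is evaluated once in step 4, in $O(|A|)$ time. There are fewer than $2n$ clusters $B$, so by Lemma 6 the sum of $|A|$ over all examined pairs is at most $28n^2$.

**Theorem 4** *For $n$ objects in any metric space, a $\sigma$-tree can be computed in $O(n^2)$ time and space.*

This time bound does not depend on the spread. It is optimal, since finding one pair at distance 1 among objects that otherwise have distance 2 requires $\Omega(n^2)$ distance computations.

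### 3.3 Arbitrary Metrics in Linear Space

Here we give a generic algorithm whose running time depends on the shape of the tree. We assume that $D$ is reducible and that $D(A,B)$ can be evaluated in $O(|A||B|)$ time. The evaluation may use a constant number of stored values per object, provided these can be updated in $O(|A||B|)$ time when $A$ and $B$ are merged.

Complete and average linkage satisfy these assumptions. So do $r$ and $\sigma$, if every object stores its largest distance, or its sum of distances, within its own cluster [1].

Bateni et al. [4] bound the nearest neighbour chain for average linkage in terms of the height of the tree, but they store all edges. The linear space algorithms of [2, 16] keep a limited selection of cluster distances and have cubic worst case bounds. We keep such a selection too, and give each cluster a share equal to its size. This addresses the main difficulty, which is that one large cluster may return to the top of the stack many times.

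A *scan* of $A$ evaluates $D(A,B)$ for all present $B\ne A$, in $O(|A|n)$ time. By linear time selection it keeps the $|A|$ best clusters, with their values, in a list $L_A$. It also records the smallest value $\theta_A$ that was not kept. If there are at most $|A|$ other clusters, all are kept and $\theta_A=\infty$. We maintain the invariant that listed clusters have value at most $\theta_A$ and all others have value at least $\theta_A$.

- A query for $A$ returns the best entry of $L_A$. If the list is empty or does not exist yet, $A$ is scanned first.
- When $B$ and $B'$ are merged into $C$, we discard their lists and visit every $A$ remaining on the stack. We delete $B$ and $B'$ from $L_A$, evaluate $D(A,C)$, and insert $C$ if $D(A,C)<\theta_A$.

By reducibility, $C$ is inserted only if $B$ or $B'$ was listed. So no list grows between scans. As the clusters on the stack are disjoint, the lists take $O(n)$ space in total.

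Let $W$ be the sum of the sizes of all clusters of the resulting tree.

**Lemma 7** *All scans together take $O(nW)$ time.*

**Proof.** Say that $A$ has *class* $j$ if $2^j\le|A|<2^{j+1}$, and let $N_j$ be the number of clusters of class $j$. A *gap* of $A$ is the time between two consecutive scans of $A$. The cluster $A$ is on top of the stack when the gap begins, and it stays on the stack throughout.

A list with $\theta_A=\infty$ never runs empty. So during a gap $L_A$ loses all of its $|A|$ entries, at most two per merge. A gap of a cluster of class $j$ therefore contains at least $2^{j-1}$ merges.

Fix $j$, and consider only gaps of clusters of class $j$. Call a gap *quiet* if no cluster of class $j$ is pushed during it. Suppose that gaps of two different clusters $A$ and $A'$ overlap, with $A'$ above $A$ on the stack. Then $A'$ was pushed during the gap of $A$, which is thus not quiet. Hence the quiet gaps are disjoint, and there are at most $2n/2^j$ of them.

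To any other gap, say of $A$, assign the first cluster $A'$ of class $j$ pushed during it. Just before this push, $A$ is the highest cluster of class $j$ on the stack. Since $A'$ is pushed only once, it determines both $A$ and the gap. So there are at most $N_j$ such gaps.

Including the first scan of each cluster, class $j$ causes at most $2N_j+2n/2^j$ scans, each taking $O(2^jn)$ time. Summing over $j$ gives $O(nW+n^2\log n)$. Finally $W\ge n\log_2n$, because the average depth of a leaf in a binary tree is at least $\log_2 n$. □

Updating the lists after the creation of $C$ takes $O(n|C|)$ time, which also sums to $O(nW)$. All remaining work is $O(n)$ per query. A tree of height $h$ has $W\le n(h+1)$, so together with Theorem 1 we obtain the following.

**Theorem 5** *Under the assumptions of this subsection, a cluster tree can be computed in $O(n^2h)$ time and $O(n)$ space, where $h$ is the height of the computed tree. In particular, in any metric space a $\sigma$-tree can be computed in $O(n^2\log(n\Delta))$ time and $O(n)$ space.*

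For polynomially bounded integer distances the time is $O(n^2\log n)$.

## 4 Minimizing the Radius and the Mean Radius

For $r$ and $\mu$ there is no geometric growth. In the example of Theorem 1, both methods let the origin absorb the unit vectors one at a time. The algorithm of [6] recomputes the radius of a new cluster united with every other cluster, which takes cubic time on such trees.

With quadratic space this can be avoided by exchanging two minimizations. We maintain a best partner cluster for every potential kernel $p$, and then minimize over $p$. This works for arbitrary nonnegative symmetric distances, without the triangle inequality.

For $r$, every object $p$ sorts $P$ by distance from $p$. In a doubly linked list it retains, for each present cluster, only the member that comes last in this order. A table gives access to the entry of each cluster. A merge deletes the earlier of two entries from each list, in constant time per object.

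The best radius achievable with kernel $p$ is the larger of two distances: that of the entry of its own cluster, and that of the first entry of another cluster. So after the sorting, each merge is found and performed in $O(n)$ time.

For $\mu$, every object $p$, lying in the cluster $A$, maintains the planar point set
$$Q_p=\{(|B|,\,s(p,B)) : B\ne A \text{ present}\}.$$
Coinciding points are stored once, with a list of their clusters. The mean radius of $A\cup B$ with respect to $p$ is
$$\frac{s(p,B)+s(p,A)}{|B|+|A|-1}.$$
This is the slope of the line from $z_p=(1-|A|,\,-s(p,A))$ to the point of $B$. Since $z_p$ lies strictly to the left of $Q_p$, the best $B$ is given by the lower tangent from $z_p$ to the convex hull of $Q_p$.

Brodal and Jacob [7] maintain the convex hull of $n$ points in linear space, with $O(\log n)$ amortized time per insertion or deletion and $O(\log n)$ time per tangent query. A merge causes at most two deletions, one insertion and one query for each $p$. The new coordinates are sums of old ones.

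**Theorem 6** *For $n$ objects with arbitrary nonnegative symmetric distances, an $r$-tree and a $\mu$-tree can be computed in $O(n^2\log n)$ time and $O(n^2)$ space. For the $r$-tree, $O(n^2)$ time suffices once the distances are sorted.*

## 5 Open Problems

Theorem 1 is tight for a single merge, but its example needs two merges to double the dissimilarity. The smallest growth rate per level that can be sustained along a long path therefore lies between $5/4$ and $\sqrt2$. We do not know its value.

Two questions about linear space remain.

- Medoid linkage without dependence on the spread (cf. Section 3.3)

  INSTANCE: $n$ objects in a metric space.

  QUESTION: Can a $\sigma$-tree be computed in $n^2\log^{O(1)}n$ time and $O(n)$ space?

- The mean radius in the hypercube (cf. Section 4)

  INSTANCE: A set of $n$ objects from $V^d$.

  QUESTION: Can a $\mu$-tree be computed in $d^{O(1)}n^2$ time and $O(dn)$ space?
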